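# Long Pathways Through Hyperplane Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logarithmic barrier path of a linear program can be continued through its optimal vertex into the opposite cell of the arrangement of constraints, then through the optimum of that cell, and so on. We ask how far one path can go. For $n$ hyperplanes and a linear objective in general position in $R^d$, the average path passes through $n/d$ vertices. We show that a single path can pass through at least $(n/21d)^{d-1}$ vertices, out of at most $(en/d)^d$. When $d$ is part of the input, deciding whether two cells lie on the same path is PSPACE-complete.

## §1. Introduction

A barrier path is usually abandoned once it reaches the optimum. Megiddo [14, §3] observed that it need not end there. If the constraints that are tight at the optimum are reversed, then the maximum of the old feasible region becomes the minimum of a new one, and the two paths join. Repeating this step gives a curve that climbs through a sequence of cells of the hyperplane arrangement. The length of this sequence is not estimated in [14], and it is the subject of this paper.

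The union of these curves has received considerable attention. Bayer and Lagarias [4] studied it as an algebraic curve. Dedieu, Malajovich and Shub [5] bounded its total curvature on average over the bounded cells. De Loera, Sturmfels and Vinzant [6] computed its degree, showed that it passes through all vertices, and described it in the plane as a family of nested ovals. Within one cell the curvature can be exponentially large [2]. We know of no earlier estimate of the number of cells on one connected component in dimension $d\ge3$.

Let $L(n,d)$ be the largest number of vertices on one component, for $n$ hyperplanes and an objective in general position in $R^d$. We prove that

$$\left(\frac{n}{21d}\right)^{d-1}\le L(n,d)\le\left(\frac{en}{d}\right)^{d}\qquad(n\ge d\ge2).$$

The upper bound simply counts all vertices. In each fixed dimension the lower bound is within a factor $O(n)$ of it, and $21(d-1)$ hyperplanes suffice for a path through $2^d$ vertices. We also show that such paths can carry out arbitrary computations in polynomial space.

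Our construction uses nested oscillations, an idea due to Klee and Minty [13] and developed for polytopes in [3] and for arrangements in [10]. Those papers concern pivot rules, which exchange one constraint at a time. Here there is no rule to choose, and every step reverses $d$ constraints. To stay close to a hyperplane, the path must therefore cross it back and forth. The new ingredient is a way of arranging this for all the relevant hyperplanes at once, at the cost of one dimension. PSPACE-hardness is known for other path-following procedures, including homotopies for games [11] and the simplex method [1, 9].

In Section 2 we describe the continued paths and relate the planar case to the $k$-level problem. In Section 3 we show how to make a path follow a suitable polygonal line. In Section 4 we prove the lower bound, and in Section 5 we treat the decision problem.

## §2. On the Continued Paths

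Let $h_1,\dots,h_n$ be affine functions on $R^d$, where $n\ge d\ge2$, and let $t=c^Tx$. We call these data *generic* if any $d$ of the vectors $c,\nabla h_1,\dots,\nabla h_n$ are independent and no $d+1$ of the hyperplanes $h_i=0$ meet. Cells are open and are specified by the signs of the $h_i$. The *top* and *bottom* of a cell are the maximizer and minimizer of $t$ over its closure, when these exist.

If $B$ indexes the hyperplanes through a vertex $v$, then

$$t-t(v)=\sum_{i\in B}a_ih_i,\qquad a_i\ne0. \tag{V}$$

Thus $v$ is the top of exactly one cell, the adjacent one in which $a_ih_i<0$ for all $i\in B$. It is the bottom of the cell obtained by reversing these $d$ signs. We call the second cell the *successor* of the first.

Fix weights $w_i>0$. Let $C_w$ consist of the vertices and of the points in cells where $\sum_i w_i\nabla h_i/h_i$ is a multiple of $c$. This set is the union of the weighted barrier paths for maximizing and minimizing $t$ over all cells.

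Consider a section $t=\text{const}$ of a cell. If it is bounded, it contains exactly one point of $C_w$, the maximizer of $\sum_i w_i\ln|h_i|$, and this point varies continuously with $t$. If it is unbounded, it contains none, since that function strictly increases along a direction of recession. A cell has bounded sections exactly when it has a top or a bottom, because its recession cone is pointed.

Near a vertex, use the $h_i$, $i\in B$, as coordinates, and put $\psi=\sum_{i\notin B}w_i\ln|h_i|$. The barrier equations are

$$h_i(a_i+\mu\,\partial_i\psi)+\mu w_i=0\qquad(i\in B).$$

By the implicit function theorem they have an analytic solution $h_i=-\mu w_i/a_i+O(\mu^2)$; compare [14, §6]. As $\mu$ changes sign, the solution passes from a cell to its successor.

It follows that the components of $C_w$, which we call *complete paths*, correspond to the maximal sequences of successive cells. The cells of such a sequence have disjoint ranges of $t$, which together cover all but finitely many reals. A hyperplane $t=\text{const}$ that avoids the vertices contains $\binom{n-1}{d-1}$ bounded sections, one for each complete path. This is the count used in [6] for the degree. Since there are $\binom nd$ vertices, we obtain the following.

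**Proposition 1.** *For generic data there are $\binom{n-1}{d-1}$ complete paths. The cells and vertices on each are independent of the weights. The average number of vertices on a complete path is $n/d$.*

For $d=2$, take $t$ as the abscissa. Passing to the successor exchanges a line above the cell with a line below it, so the number $k$ of lines below stays constant. The vertices on the path are exactly those with $k-1$ lines strictly below them. Hence determining $L(n,2)$ is the planar $k$-level problem, and the bounds of Tóth [15] and Dey [7] give

$$ne^{\Omega(\sqrt{\log n})}\le L(n,2)\le O(n^{4/3}).$$

## §3. Lifting a Polygonal Route

Let $\Gamma$ be a polygonal line in $R^{d-1}$, $d\ge3$, along which a linear function $t$ strictly increases. Let $H$ be a finite indexed family of nonconstant affine functions. Each member $g$ carries a real number $\tau(g)$, its *tilt*. We add a coordinate $r$ and write $\tilde g=g-\tau(g)r$. We call $\Gamma$ a *route* if it satisfies the following four conditions.

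**(R1)** Each edge $e$ has a set $B(e)$ of $d-2$ members, its *walls*, which vanish on $e$ and have independent gradients. It has one further member $\ell(e)$, its *lane*, with

$$\tilde\ell(e)=\sum_{g\in B(e)}\beta_g\tilde g$$

for some positive numbers $\beta_g$. No lane is a wall of any edge.

**(R2)** At a corner between edges $e$ and $e'$, one wall $h$ is replaced by a wall $h'$ that is not constant on $e$. Only the walls and lanes of $e$ and $e'$ vanish there. At any other point of an edge, at most one member vanishes besides its walls and lane. A point where one does is a *crossing*. The ends of $\Gamma$ are not crossings.

Corners and crossings are called *events*. For an event on $e$, let $f$ be the crossed member or the new wall. Write

$$t=\text{const}+\sum_{g\in B(e)\cup\{f\}}a_gg,\qquad \lambda=\sum_{g\in B(e)\cup\{f\}} a_g\tau(g).$$

Then $a_f$ is positive or negative according as $f$ increases or decreases along $e$. The number $\lambda$ is the derivative $dt/dr$ along the line on which these $d-1$ functions $\tilde g$ vanish. Its sign is the *sign* of the event.

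**(R3)** The signs of the events are nonzero and alternate along $\Gamma$.

**(R4)** Each lane has an integer *height* $\rho$. At each corner the height changes by $+1$ or $-1$, according to the sign of the corner.

**Proposition 2.** *If a route has $K$ events, then $L(n,d)\ge K$ for every $n\ge|H|$.*

PROOF. Choose $\eta>0$ sufficiently small, and then $\theta>0$ sufficiently small. For a lane of height $\rho$ put

$$\hat\ell=\tilde\ell-(-1)^\rho\eta(r-\theta\rho),$$

and for every other member put $\hat g=\tilde g$. We use the hyperplanes $\hat g=0$ in $R^d$ and the objective $t$.

For an edge $e$ with lane $\ell$ of height $\rho$, define

$$u_g=(-1)^\rho\beta_g\hat g\quad(g\in B(e)),\qquad u_\ell=-(-1)^\rho\hat\ell .$$

By (R1), these $d-1$ functions satisfy

$$u_\ell+\sum_{g\in B(e)}u_g=\eta(r-\theta\rho). \tag{S}$$

They vanish on a line at $r=\theta\rho$, which tends to the line of $e$ as $\theta\to0$. We call it the lifted line of $e$.

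The events divide $\Gamma$ into pieces. To each piece we attach a *lower cell*, in which all the $u$'s are negative, and an *upper cell*, in which they are all positive. In both cells the other members have the signs that they have on the piece. We show that a positive event leads, through successors, from the lower cell before it to the upper cell after it. A negative event leads from the upper cell to the lower cell. By (R3) these steps then form one sequence.

Consider first a crossing of $f$. The lifted line meets $\hat f=0$ at a vertex close to the crossing, where all other members keep their signs. We have

$$t=\text{const}+\sum_{g\in B(e)}a_g\hat g+a_f\hat f+(\lambda+O(\eta))\,r .$$

Eliminate $r$ by (S). In the resulting expansion (V), every $u$ has coefficient $\lambda/\eta+O(1)$, and $\hat f$ has coefficient $a_f$. If $\lambda>0$, the vertex is therefore the top of the lower cell before the crossing, and the successor is the upper cell after it. If $\lambda<0$, upper and lower are interchanged.

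Consider next a positive corner from $e$ to $e'$. Let $G$ be the set of common walls, and mark the functions belonging to $e'$ with a prime. The height rises by one, so $u'_g$ is a *negative* multiple of $u_g$ for each $g\in G$.

By (S), on the lifted line of $e$ we have $u'_{h'}+u'_{\ell'}=-\eta\theta$. Call these two functions $p'$ and $q'$, with $p'$ the one that decreases as $t$ increases. On the lifted line of $e'$ we have $u_h+u_\ell=\eta\theta$. Call these two functions $p$ and $q$, with $q$ the one that decreases. Consider three sign patterns, in which all other members have their signs at the corner:

| | $u_g\ (g\in G)$ | $p$ | $q$ | $p'$ | $q'$ |
|---|---|---|---|---|---|
| $K_0$ | − | − | − | + | − |
| $K_1$ | + | + | + | − | − |
| $K_2$ | − | + | − | + | + |

Here $K_0$ is the lower cell before the corner and $K_2$ is the upper cell after it.

Let $v_1$ be the point of the lifted line of $e$ where $p'=0$. Let $v_2$ be the point of the lifted line of $e'$ where $q=0$. The computation for a crossing applies at both points. It applies with the same $\lambda$, because by (R1) the tilted walls and lanes of both edges vanish on one common line.

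At $v_1$ we have $q'=-\eta\theta<0$, so $v_1$ is the top of $K_0$ and the successor is $K_1$. At $v_2$ we have $p=\eta\theta>0$. In $K_1$ all the $u'$ are negative and $q$ is positive. Hence $v_2$ is the top of $K_1$ and the successor is $K_2$. A negative corner is the mirror image of this under $r\mapsto-r$.

Each vertex used lies on exactly $d$ independent hyperplanes and has nonzero coefficients in (V). The sequence of cells therefore survives the addition of distant hyperplanes and a small perturbation to generic data. ∎

## §4. A Long Route

Put $D=d-1\ge2$ and let $m$ be a positive integer. We use coordinates $y_1,\dots,y_D$, with $y_0=0$. Let $o_j=1/3$ for odd $j$ and $o_j=2/3$ for even $j$. We say that $y_j$ is *at rest* if $y_j=o_j$. Fix $0<\omega\le1/10$ and set

$$\omega_j=10^{-j}\omega,\qquad \delta=\frac{\omega_D}{24Dm^2},\qquad \varepsilon=\frac{\omega_D}{2m},\qquad t=\sum_j\varepsilon^jy_j .$$

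A *sweep of level* $j$ starts with $y_1,\dots,y_{j-1}$ integral and the other coordinates at rest. It raises $y_j$ from $o_j$ to $o_j+m$ along edges called *advances*, on which only $y_j$ moves. If $j<D$, then whenever $y_j$ reaches an integer $k$ we insert a *tooth* with three parts:

1. a sweep of level $j+1$;
2. a *plateau*, an edge on which $y_j$ moves from $k$ to $k+\omega_j$;
3. a *return*, an edge on which $y_j$ moves on to $k+2\omega_j$ while $y_{j+1}$ falls back to rest.

The plateau and the return are said to have level $j$. Let $\Gamma$ be the sweep of level 1. The function $t$ increases along $\Gamma$, since $\omega_j>\varepsilon m$.

Write $Z_j=y_j-o_j$, $Z_{D+1}=0$ and $W_j=\delta\sum_{l>j}Z_l$. On $\Gamma$ we have $0\le W_j\le\omega_D/24m$. With $\alpha$ a large number, the members other than lanes are the following.

| member | indices | tilt |
|---|---|---|
| $X_j^k=y_j-y_{j-1}-k$ | $1\le j\le D,\ -m\le k\le m$ | $\alpha^j$ |
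| $S_j^k=X_j^k+\omega_j(Z_{j+1}/m-2)$ | the same | $-\alpha^j$ |
| $Z_j$ and $T_j=Z_j-m$ | $2\le j\le D$ | $0$ |
| $F_j=Z_j-1/6$ | $2\le j\le D$ | $-\alpha^j$ |
| $E_j^k=y_j-k-1/4$ | $1\le j\le D-2,\ 1\le k\le m$ | $-\alpha^j$ |

We omit superscripts when they are determined by the point in question. Every edge of level $j$ has the walls $X_1,\dots,X_{j-1}$, whose sum is $y_{j-1}-k$ for an integer $k$. Its other walls and its lane are as follows.

| edge | other walls | lane | height |
|---|---|---|---|
| advance | $Z_{j+1},\dots,Z_D$ | $A_j^k=y_{j-1}-k+W_j$ | $j$ |
| plateau | $T_{j+1},Z_{j+2},\dots,Z_D$ | $P_j^k=y_{j-1}-k+T_{j+1}/6m+W_{j+1}$ | $j+2$ |
| return | $S_j,Z_{j+2},\dots,Z_D$ | $R_j^k=y_j-k+\omega_j(Z_{j+1}/m-2)+W_{j+1}$ | $j+1$ |

Here $1\le k\le m$, except that $k=0$ for $A_1$ and $P_1$. The lanes $A_j$ and $P_j$ have tilt $\alpha+\dots+\alpha^{j-1}$, and $R_j$ has this tilt minus $\alpha^j$. Thus (R1) holds. Altogether $|H|\le(8m+5)D$.

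We say that $X_j,S_j,R_j,E_j,F_j,A_{j+1},P_{j+1}$ have *order* $j$. The order is the leading exponent of $\alpha$ in the tilt, and $A_1,P_1$ have order 0.

**Proposition 3.** *For large $\alpha$, the line $\Gamma$ is a route with at least $2m^D$ events.*

PROOF. We first locate the zeros of the members. The functions $Z_j$ and $T_j$ vanish only on the edges of which they are walls.

Consider the members of order $i$ during a sweep of level $i+1$, when $y_i$ is an integer. One $X_i$ is a wall throughout. The members $S_i$ and $R_i$ lie slightly below integers, and $E_i$ and $F_i$ are nonzero. The lane $A_{i+1}$ vanishes only where $W_{i+1}=0$, that is, on the advances of this sweep.

The lane $P_{i+1}$ differs from an integer by $T_{i+2}/6m+W_{i+2}$. This quantity lies in $(-1,0)$ except on the plateaus of level $i+1$. Indeed, if $W_{i+2}>0$, then $y_{i+2}\le m+2\omega_{i+2}$, and hence $T_{i+2}<-1/4$. We conclude that on an edge of level $j$ no member of order less than $j$ is crossed.

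On a plateau of level $j$, the members $X_j,A_{j+1}$ vanish only at the start, and $S_j,R_j$ only at the end. No other member of order at least $j$ vanishes there, because $y_l\equiv o_l\pmod 1$ for $l>j$, and both $o_l$ and $o_l-o_{l-1}$ are congruent to $\pm1/3$.

It remains to consider an advance of level $j$ and a return of level $j-1$, which we treat together. On both, the coordinates after $y_j$ are at rest and $y_{j-1}\equiv\zeta\pmod1$. Here $\zeta=0$ on an advance, while $\omega_{j-1}\le\zeta\le2\omega_{j-1}$ on a return. On a return, the only members of order $j-1$ that vanish are its wall $S_{j-1}$ and its lane $R_{j-1}$.

The members of order at least $j$ that vanish are $F_j$, at $y_j=o_j+1/6$, and those of the following pairs that exist:

| pair | values of $y_j$ modulo 1 |
|---|---|
| $A_{j+1},\ R_j$ | $0,\ \ 2\omega_j$ |
| $X_j,\ S_j$ | $\zeta,\ \ \zeta+2\omega_j$ |
| $P_{j+1},\ E_j$ | $1/6,\ \ 1/4$ |
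| $S_{j+1},\ X_{j+1}$ | $o_{j+1}-2\omega_{j+1},\ \ o_{j+1}$ |

On an advance with $j<D$, the first two rows coincide and give the first and last corners of a tooth. Apart from this, the rows span disjoint intervals, since $2\omega_j<\omega_{j-1}$. None of these intervals meets $[o_j,o_j+1/6]$ modulo 1. Consequently pairs are always crossed completely, one at a time. For $j\ge2$, the crossing of $F_j$ is the first event of a sweep of level $j$ and the last crossing of a return of level $j-1$.

The four corners of a tooth exchange, in order, $Z_{j+1}$ for $X_j$, then $X_j$ for $T_{j+1}$, then $T_{j+1}$ for $S_j$, and finally $S_j$ for $Z_{j+1}$. This proves (R2).

We now compute the signs. For large $\alpha$, the sign of $\lambda$ is that of its term of highest order. A crossed member $f$ has higher order than all the walls of the edge. Hence a crossing is positive if $f$ increases and has positive tilt, or decreases and has negative tilt. Otherwise it is negative.

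When $y_j$ increases, each pair in the table gives the signs $+,-$. When $y_j$ decreases, both the order and the signs are reversed, so the pair again gives $+,-$. The crossing of $F_j$ is negative on an advance and positive on a return.

At the corners of a tooth of level $j$, the wall of highest order is $X_j,X_j,S_j,S_j$, respectively, and its coefficient in $t$ is $\varepsilon^j>0$. The corners therefore have signs $+,+,-,-$. The heights run through $j,j+1,j+2,j+1,j$, which proves (R4).

We prove (R3) by downward induction on $j$. The claim is that a sweep of level $j$ consists of the negative crossing of $F_j$ (absent for $j=1$), followed by blocks $+,-$. This is clear for $j=D$. For $j<D$, a tooth reads

$$+\ \underbrace{-\ (+-)\cdots(+-)}_{\text{sweep of level } j+1}\ +\ -\ \underbrace{(+-)\cdots(+-)\ +}_{\text{return}}\ -,$$

which is a succession of such blocks. The claim follows.

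Finally, there are $m^{D-1}$ sweeps of level $D$, and each crosses $m$ pairs $X_D,S_D$. ∎

**Theorem 1.** *If $d\ge3$ and $n\ge(8m+5)(d-1)$, then $L(n,d)\ge2m^{d-1}$. Consequently, for all $n\ge d\ge2$,*

$$\left(\frac n{21d}\right)^{d-1}\le L(n,d)\le\binom nd\le\left(\frac{en}d\right)^d .$$

PROOF. The first statement combines Propositions 2 and 3. If $d\ge3$ and $n\ge13(d-1)$, take the largest admissible $m$. Then $n/(d-1)<8m+13\le21m$, which gives the lower bound. In the remaining cases the lower bound follows from the average in Proposition 1. ∎

In particular, $\log L(n,d)=\Theta(d\log(n/d))$ uniformly for $n\ge42d$. We have not determined the exact order of $L(n,d)$ for fixed $d$, which lies between $n^{d-1}$ and $n^d$.

## §5. Extensions to the Decision Problem

The innermost sweep can be made to operate on a memory. We use two facts about reversible computation.

- For each language in PSPACE, the answer on a given input can be obtained in polynomial time from an iterate $f^N(x)$. Here $f$ is a bijection, both $f$ and $f^{-1}$ are computable in polynomial time, and $x$ and the binary number $N$ are computed from the input in polynomial time [8, Theorems 1 and 3].
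- Any such bijection is computed by a polynomial-time constructible circuit of Toffoli gates, with extra wires that start and end at zero ([12]; see [8, Lemma 2]). A Toffoli gate negates one bit if its controls, at most two other bits, equal 1.

Attach to $f$ a counter modulo $2^q>2N$, with $q\ge3$ odd. Let the counter direct $N$ steps of $f$, the addition of the answer to a new bit, $N$ steps of $f^{-1}$, and then idle steps. After $2^q$ steps only the new bit can have changed. It is therefore PSPACE-hard to decide whether $\Phi^{2^q}(x^0)=x^1$, given a Toffoli circuit $\Phi$, strings $x^0,x^1$, and such a $q$ in unary.

**Theorem 2.** *Given generic rational data in $R^d$, with $d$ part of the input, and two cells specified by their signs, it is PSPACE-complete to decide whether the cells lie on the same complete path.*

PROOF. A successor is found by solving a linear program, so the problem is in PSPACE. For hardness we modify the route of Section 4, with $m=2$ and $D=q+1$. Thus $D$ is even and there are $2^q$ sweeps of level $D$.

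*The memory.* Represent each bit by a token that occupies one of three positions $0,1,*$. Each position $i$ has a coordinate $z_i$, equal to 1 if it is occupied and 0 otherwise. Let $\sigma$ be $\sum_i z_i$ minus the number of tokens.

A gate becomes three *moves* of its target token, $0\to*$, then $1\to0$, then $*\to1$, each made only if the controls equal 1. For a move $a\to b$, let $c$ be the third position and put

$$\pi=\sum_i(z_i-1)+3z_c,$$

where the sum runs over the positions 1 of the controls. When the move is reached with the controls equal to 1, the token is never at $b$. Hence the move is to be made exactly when $\pi=0$. Otherwise $\pi$ is a nonzero integer in $[-2,3]$.

Let $J$ be the number of moves in $\Phi$, and choose $\omega=1/(200J)$. Assign to the $g$th move the number $\phi=1.2+10\omega g$. Suppose that $y_D$ reaches $\phi$ on an advance, with $\pi=0$. We replace the segment $\phi\le y_D\le\phi+3\omega_D$ by three edges, on each of which $y_D$ gains $\omega_D$. On the first, $z_b$ rises to 1. On the second, $z$ is constant. On the third, $z_a$ falls to 0. Starting from $x^0$, the memory ends at $\Phi^{2^q}(x^0)$.

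*The members.* Add $z_i$ and $z_i-1$ with tilt 0. One of these is a wall whenever $z_i$ is constant. Add $\delta\sigma$ to every old lane. For each move, the first and third edges have the new walls

$$U=y_D-\phi-\omega_Dz_b,\qquad V=y_D-\phi-3\omega_D+\omega_Dz_a,$$

with tilts $\alpha^D$ and $-\alpha^D$. For $k=1,2$, the lanes of the three edges are

$$\begin{aligned}
\bar U^k&=y_{D-1}-k+U+\delta(\sigma-z_b)+\omega\pi,\\
Q^k&=y_{D-1}-k+\delta(\sigma-1),\\
\bar V^k&=y_{D-1}-k+V+\delta(\sigma-z_a)+\omega\pi,
\end{aligned}$$

with heights $D+1$, $D+2$, $D+1$. Each is a positive combination of all the walls of its edge, and we give it the tilt required by (R1). Finally, add $z_i-1/2$ with tilt $-\alpha^{D+1}$, and $\bar Q^k=y_{D-1}-k-\delta/2$ with tilt $-\alpha^{D-1}$.

*Events within a move.* During a move $0\le\sigma\le1$, and the estimates of Section 4 have enough room for the extra term $\delta\sigma$. The lane $A_D+\delta\sigma$ vanishes only at the two ends of the move, and $Q$ only on its middle edge. Since $\delta<\omega_D$, the members $U,\bar U$ vanish only on the first edge and $V,\bar V$ only on the third. Members belonging to other moves are nonzero, because the numbers $\phi$ are $10\omega$ apart.

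The four corners have signs $+,+,-,-$, in agreement with the heights. The crossing of $z_b-1/2$ is negative and that of $z_a-1/2$ is positive. A move thus contributes $+,-,+,-,+,-$.

*Other new events.* Elsewhere $\sigma=0$, so the old events are unchanged. The new crossings come in three kinds of pairs, and each crossed member has higher order than the walls of the edge.

(i) The pair $\bar Q,Q$ is met at $y_{D-1}=k+\delta/2$ and $k+\delta$, and gives $-,+$ in either direction. It occurs either on a plateau of level $D-1$, or between the crossings of $R_{D-1}$ and $A_D$ on a return. In both cases it falls between a positive event and a negative one.

(ii) When $y_D$ passes $[\phi,\phi+3\omega_D]$ without making the move, the pair $U,V$ gives $+,-$ in either direction.

(iii) The pair $\bar U^k,\bar V^k$ is met where

$$y_{D-1}+y_D-k\in\phi-\omega\pi+[0,3\omega_D],$$

with $\bar U^k$ at the smaller value. It too gives $+,-$ in either direction.

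We check that the pairs (ii) and (iii) overlap neither each other nor any old pair or tooth. Those of different moves are separated by the spacing of the numbers $\phi$. On an advance of level $D$, a pair (iii) lies at $y_D\in\phi-\omega\pi+[0,3\omega_D]$, up to an integer shift. It can meet the interval of (ii) only if $\pi=0$ and the shift is zero, and then the move is made. On a return of level $D-1$ it is displaced by a further $\zeta\in[10\omega_D,20\omega_D]$, so it misses that interval for every $\pi$.

On these edges all the pairs lie where $y_D$ modulo 1 is in $(0.2,0.27)$. On an advance of level $D-1$ or a return of level $D-2$, the pairs (iii) lie where $y_{D-1}$ modulo 1 is in $(0.53,0.61)$. Both ranges are free of old events and come after the crossing of the relevant $F_j$ in its sweep. On all remaining edges $y_{D-1}+y_D$ modulo 1 lies outside $(0.2,0.27)$. Thus the modified line is a route.

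*The two cells.* Apply the construction of Proposition 2. Let $K$ be the lower cell at the start of the route. Let $K^*$ be the lower cell at its end, formed with the memory set to $x^1$. If $\Phi^{2^q}(x^0)=x^1$, then the path from $K$ reaches $K^*$. Otherwise it reaches the corresponding cell for a different memory. That cell is distinct from $K^*$, and their ranges of $t$ overlap. Hence $K^*$ is not on the path.

*Size of the data.* There are polynomially many members. We choose $\alpha$, then $\eta$, then $\theta$. Each choice must give prescribed signs to certain minors of the coefficient matrix. These minors are polynomials in the parameter, of polynomially bounded degree and coefficient length. Standard bounds on roots supply a value of polynomial length that serves for all of them, without listing them.

To make the data generic, add $\xi\,i^j$ to entry $(i,j)$ of the matrix formed by the hyperplanes and the objective. All minors of $(i^j)$ are nonzero, so every minor of the sum is a nonzero polynomial in $\xi$. A sufficiently small $\xi$ of polynomial length makes them all nonzero and preserves the signs of those that were already nonzero. It also preserves the overlap of ranges, which is witnessed by strict linear inequalities with solutions of polynomial length. The reduction therefore runs in polynomial time. ∎
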